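# On systems of generalized vector variational inequalities: a short existence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Hou, Yu and Chen showed that a system of weak generalized vector variational inequalities on compact convex metrizable subsets of locally convex spaces has a solution. They assume partial diagonal quasi-convexity, an openness condition, and upper semi-continuous maps with nonempty closed convex values. We give a short proof of their theorem, under these three assumptions, in which Brouwer's theorem is applied once to an explicit map of a polytope. No selection theorem, set-valued fixed point theorem or maximal element theorem is used. The proof works for any index set and for compact convex sets in Hausdorff topological vector spaces, without metrizability or local convexity. It also covers the strong system and, when the set-valued maps have compact values, coercive systems on noncompact convex sets.

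**Keywords** Generalized vector variational inequalities · Partial diagonal quasi-convexity · Brouwer's theorem · Variable preference

## 1 Introduction

Variational inequalities over product sets were used by Pang [15] as a common model for several equilibrium problems. Set-valued and vector versions were studied by Ansari and Yao [2] and by Ansari et al. [3]. Hou, Yu and Chen [11] brought these models together in a system with variable preference. Their main result, [11, Theorem 3.1], asserts that the weak form of this system has a solution.

The proof in [11] convexifies a preference map for each index and shows that its domain is paracompact. It then takes a continuous selection on that domain, extends it to an upper semi-continuous set-valued map, and applies the Kakutani–Fan theorem to the product of all the maps. Later treatments of related problems, such as Lin [13] and Patriche [17], also rest on set-valued fixed point theorems. Another approach to systems uses maximal element theorems for families of maps, such as those of Toussaint [18], Deguire and Yuan [8] and Deguire et al. [7].

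In this paper, we prove the theorem directly from Brouwer's theorem. If there is no solution, then finitely many inequalities already exclude every candidate. This reduces the problem to a polytope before any map has been constructed, and there two elementary constructions finish the proof.

The individual devices are classical. Passing to a polytope by a finite subcover is an idea used by Browder [5]. The interpolation in Lemma 2.2 is Kakutani's [12], and its conclusion is a graph approximation of the kind studied by Cellina [6]; see Gourdel et al. [9] for a recent use of such approximations in finite-dimensional variational inequalities. That local convexity can be avoided for maps defined on a polytope is known from Ha [10]; see also Park [16]. The map to which we apply Brouwer's theorem is modelled on that of Nash [14]. Our contribution is to combine these devices into a proof that needs none of the general theorems above.

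All vector spaces are real, and co $A$ and int $A$ stand for the convex hull and the interior of $A$. Let $I$ be a nonempty index set of any cardinality. For each $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of Hausdorff topological vector spaces, and let $E_i$ be a topological vector space. The sets

$$X=\prod_{i\in I}X_i,\qquad Y=\prod_{i\in I}Y_i$$

carry the product topologies. We are given maps $f_i:X\times X_i\times Y_i\to E_i$, $C_i:X_i\to2^{E_i}$ and $T_i:X\to 2^{Y_i}$. The two problems of [11] are as follows.

(1) The weak system (SWGVVI) asks for $(\bar x,\bar y)\in X\times Y$ such that, for each $i\in I$,

$$\bar y_i\in T_i(\bar x)\quad\text{and}\quad f_i(\bar x,z,\bar y_i)\notin-\operatorname{int}C_i(\bar x_i),\quad\forall z\in X_i.$$

(2) The strong system (SSGVVI) asks for $(\bar x,\bar y)\in X\times Y$ such that, for each $i\in I$,

$$\bar y_i\in T_i(\bar x)\quad\text{and}\quad f_i(\bar x,z,\bar y_i)\in C_i(\bar x_i),\quad\forall z\in X_i.$$

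Section 2 recalls the convexity condition and proves the one auxiliary lemma. Section 3 contains the proof of the main theorem, followed by its noncompact and strong versions. Section 4 treats two special cases.

## 2 Preliminaries

**Definition 2.1** ([11, Definition 2.2]) A function $g:X\times X_i\to E_i$ is *weak* (resp. *strong*) *partial diagonally quasi-convex* with respect to $C_i$ if, whenever $\Lambda\subset X_i$ is finite and $x\in X$ satisfies $x_i\in\operatorname{co}\Lambda$, some $z\in\Lambda$ satisfies

$$g(x,z)\notin-\operatorname{int}C_i(x_i)\qquad(\text{resp. } g(x,z)\in C_i(x_i)).$$

A *polytope* is the convex hull of a nonempty finite set in a Hausdorff topological vector space. Its topology is Euclidean, and we measure distances in it by any fixed Euclidean norm on its span. It has triangulations whose simplices have arbitrarily small diameter. We also use Tychonoff's theorem, and the fact that an upper semi-continuous map with closed values in a compact Hausdorff space has a closed graph [1, Chap. 17].

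**Lemma 2.1** (Brouwer [4]) *Every continuous map of a polytope into itself has a fixed point.*

**Lemma 2.2** *Let $D$ be a polytope, and let $G\subset D\times Y$ be a compact set whose sections $G(x):=\{y:(x,y)\in G\}$, $x\in D$, are nonempty and convex. If $U\supset G$ is open in $D\times Y$, then there is a continuous $s:D\to Y$ with $(x,s(x))\in U$ for all $x\in D$.*

*Proof* Let $d=\dim D$, and let $\Delta$ be the simplex of weights $\lambda=(\lambda_0,\dots,\lambda_d)\ge0$ with sum $1$. The set

$$B:=\Big\{\big(\lambda,(a_0,b_0),\dots,(a_d,b_d)\big)\in\Delta\times G^{d+1}:\ \sum_j\lambda_j(a_j,b_j)\notin U\Big\}$$

is closed in $\Delta\times G^{d+1}$, hence compact. If $a_0=\dots=a_d$, the sum lies in $G$ because $G(a_0)$ is convex. So the continuous function $\operatorname{diam}\{a_0,\dots,a_d\}$ is positive on $B$, and it is bounded below on $B$ by some $\varepsilon>0$.

Triangulate $D$ into $d$-simplices of diameter less than $\varepsilon$. Choose $s(v)\in G(v)$ at each vertex $v$, and extend $s$ affinely over each simplex. This gives a continuous $s:D\to Y$. If $x=\sum_j\lambda_jv_j$ lies in the simplex with vertices $v_0,\dots,v_d$, then

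$$(x,s(x))=\sum_j\lambda_j(v_j,s(v_j))\in U$$

by the choice of $\varepsilon$. □

## 3 Existence results

The following is [11, Theorem 3.1], without the assumptions of metrizability, local convexity and $\operatorname{int}C_i(x_i)\ne\emptyset$.

**Theorem 3.1** *For each $i\in I$, let $X_i$ and $Y_i$ be nonempty compact convex subsets of Hausdorff topological vector spaces, and let $T_i:X\to2^{Y_i}$ be upper semi-continuous with nonempty closed convex values. Suppose that, for each $i\in I$:*

(1) *for every $y_i\in Y_i$, the function $f_i(\cdot,\cdot,y_i)$ is weak partial diagonally quasi-convex with respect to $C_i$;*

(2) *for every $z\in X_i$, the set $\{(x,y_i):f_i(x,z,y_i)\in-\operatorname{int}C_i(x_i)\}$ is open in $X\times Y_i$.*

*Then SWGVVI has a solution.*

*Proof* Each $T_i$ has a closed graph, so

$$G:=\{(x,y)\in X\times Y:\ y_i\in T_i(x)\text{ for all }i\in I\}$$

is compact. Its sections $\prod_iT_i(x)$ are nonempty and convex. Suppose that there is no solution. Then $G$ is covered by the sets

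$$U(i,z):=\{(x,y)\in X\times Y:\ f_i(x,z,y_i)\in-\operatorname{int}C_i(x_i)\},\qquad i\in I,\ z\in X_i,$$

which are open by (2). Hence

$$G\subset U(i_1,z_1)\cup\dots\cup U(i_n,z_n)\tag{3.1}$$

for finitely many indices $i_k\in I$ and points $z_k\in X_{i_k}$.

Fix $x^0\in X$ and put

$$D:=\prod_{i\in I}\operatorname{co}\big(\{x_i^0\}\cup\{z_k:i_k=i\}\big)\subset X.$$

All but finitely many factors are single points, so $D$ is a polytope. By (3.1) and Lemma 2.2, applied to $G\cap(D\times Y)$, there is a continuous $s:D\to Y$ such that the open subsets

$$O_k:=\{x\in D:\ (x,s(x))\in U(i_k,z_k)\},\qquad k=1,\dots,n,$$

cover $D$. Let $\alpha_k(x):=\operatorname{dist}(x,D\setminus O_k)$, or $\alpha_k:=1$ if $O_k=D$. Thus $\alpha_k$ is continuous, nonnegative, and positive exactly on $O_k$. Define a continuous map $F:D\to D$ by

$$F_i(x):=\frac{x_i+\sum_{k:\,i_k=i}\alpha_k(x)z_k}{1+\sum_{k:\,i_k=i}\alpha_k(x)},\qquad i\in I.$$

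By Brouwer's theorem, $F$ has a fixed point $x$. That is,

$$\sum_{k:\,i_k=i}\alpha_k(x)(z_k-x_i)=0,\quad\forall i\in I.\tag{3.2}$$

Choose $l$ with $x\in O_l$, and put $i:=i_l$, $y:=s(x)$ and $\Lambda:=\{z_k:i_k=i,\ x\in O_k\}$. Since $\alpha_l(x)>0$, equation (3.2) gives $x_i\in\operatorname{co}\Lambda$. But the definition of $O_k$ gives

$$f_i(x,z,y_i)\in-\operatorname{int}C_i(x_i),\quad\forall z\in\Lambda.$$

This contradicts (1). □

**Remark 3.1**

(1) The proof in [11] needs a lemma on convex hulls of maps with open lower sections, the paracompactness of metrizable spaces, a selection theorem on paracompact spaces, the upper semi-continuity of the extended selections and of their product, and the Kakutani–Fan theorem. None of these occurs above. The interpolation in Lemma 2.2 is not an added cost, since it already underlies Kakutani's proof of the finite-dimensional case of the last theorem.

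(2) In [11], paracompactness is deduced from the metrizability of $X$. This fails when uncountably many $X_i$ have more than one point. The finite cover (3.1) makes the cardinality of $I$ irrelevant.

(3) Any proof of Theorem 3.1 also proves Brouwer's theorem. Indeed, take $I=\{1\}$, a polytope $X=Y\subset\mathbb R^d$, $C_1\equiv[0,\infty)$ and $f_1(x,z,y)=\langle x-y,z-x\rangle$. Testing a solution with $z=\bar y$ gives $\bar x=\bar y\in T_1(\bar x)$.

The same proof gives a noncompact version.

**Theorem 3.2** *For each $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of Hausdorff topological vector spaces, and let $T_i$ be upper semi-continuous with nonempty compact convex values. Suppose that conditions* (1) *and* (2) *of Theorem 3.1 hold for each $i\in I$, and that:*

(3) *there are a compact set $K\subset X$, an index $j\in I$ and a point $\bar z\in X_j$ such that*

$$f_j(x,\bar z,y_j)\in-\operatorname{int}C_j(x_j),\quad\forall x\in X\setminus K,\ \forall y_j\in T_j(x).$$

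*Then SWGVVI has a solution with $\bar x\in K$.*

*Proof* In the proof of Theorem 3.1, compactness of $X$ and $Y$ served only to obtain (3.1) and the compactness of $G\cap(D\times Y)$. We recover both.

If $L\subset X$ is compact, so is each image $T_i(L)$, because $T_i$ is upper semi-continuous with compact values [1, Chap. 17]. Hence $G\cap(L\times Y)$ is compact, being closed in $L\times\prod_iT_i(L)$. This applies to $L=D$ and to $L=K$. If there is no solution, finitely many sets $U(i,z)$ therefore cover $G\cap(K\times Y)$, and $U(j,\bar z)$ covers the rest of $G$. This gives (3.1), and the contradiction follows as before. By (3), every solution has $\bar x\in K$. □

**Theorem 3.3** *Theorems 3.1 and 3.2 hold for SSGVVI, provided that "weak" is replaced by "strong" in* (1), *and each relation "$\in-\operatorname{int}C_i(x_i)$" is replaced by "$\notin C_i(x_i)$" in* (2) *and* (3).

*Proof* The proofs use no property of the sets $-\operatorname{int}C_i(x_i)$ beyond the stated conditions. Replace them throughout by $E_i\setminus C_i(x_i)$. □

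**Remark 3.2** Theorems 3.2 and 3.3 correspond to [11, Theorems 3.2–3.4]. As printed, those statements assume neither that $X_i$ and $Y_i$ are convex nor that $T_i$ has compact values, although the proof of [11, Theorem 3.2] uses convexity and compactness. We have added both assumptions. The next example shows that the printed statements fail without compact values.

*Example* Let $I=\{1\}$ and omit the index. Take $X=[0,1]$, $Y=E=\mathbb R$, $C\equiv[0,\infty)$ and

$$T(0)=\mathbb R,\qquad T(x)=\{1/x\}\ \ (x>0),\qquad f(x,z,y)=(2xy-1)(z-x).$$

The map $T$ is upper semi-continuous with nonempty closed convex values. The function $f$ is continuous, affine in $z$ and zero at $z=x$, so (1) and (2) hold in both the weak and the strong form. The coercivity condition holds with $K=X$. However, $f(0,1,y)=-1$ for every $y$, and $f(x,0,1/x)=-x<0$ for $x>0$. Thus neither system has a solution.

## 4 Applications

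Metrizability and local convexity can now be removed from [11, Theorems 4.1 and 4.2] as well.

**Case I** Systems of vector equilibrium problems.

This is the model of Ansari et al. [3]. It has no maps $T_i$, and the result below is essentially the known maximal element theorem for families of maps (see [7,18]).

**Theorem 4.1** *Let $C$ be a cone in a topological vector space $Z$. For each $i\in I$, let $X_i$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $g_i:X\times X_i\to Z$ be weak partial diagonally quasi-convex with respect to $C$. Suppose that $\{x\in X:g_i(x,z)\in-\operatorname{int}C\}$ is open for all $i\in I$ and $z\in X_i$. Then some $\bar x\in X$ satisfies*

$$g_i(\bar x,z)\notin-\operatorname{int}C,\quad\forall i\in I,\ \forall z\in X_i.$$

*Proof* Apply Theorem 3.1 with each $Y_i$ a single point, $C_i\equiv C$ and $f_i(x,z,y_i)=g_i(x,z)$. □

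**Case II** Systems of generalized variational inequalities.

This is the scalar model of Ansari and Yao [2].

**Theorem 4.2** *Let $X_i$, $Y_i$ and $T_i$ be as in Theorem 3.1. Suppose that each $\varphi_i:X_i\times X_i\times Y_i\to\mathbb R$ has the following properties:*

(1) *$\sum_k\lambda_k\varphi_i(x_i,z_k,y_i)\ge0$ whenever $y_i\in Y_i$ and $x_i=\sum_k\lambda_kz_k$ is a convex combination of points of $X_i$;*

(2) *$\{(x_i,y_i):\varphi_i(x_i,z,y_i)<0\}$ is open in $X_i\times Y_i$ for every $z\in X_i$.*

*Then there is $(\bar x,\bar y)\in X\times Y$ such that, for each $i\in I$,*

$$\bar y_i\in T_i(\bar x)\quad\text{and}\quad\varphi_i(\bar x_i,z,\bar y_i)\ge0,\quad\forall z\in X_i.$$

*Proof* In (1), at least one of the numbers $\varphi_i(x_i,z_k,y_i)$ must be nonnegative. Hence Theorem 3.1 applies with $E_i=\mathbb R$, $C_i\equiv[0,\infty)$ and $f_i(x,z,y_i)=\varphi_i(x_i,z,y_i)$. □

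## References

1. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd edn. Springer, Berlin (2006)
2. Ansari, Q.H., Yao, J.C.: Systems of generalized variational inequalities and their applications. Appl. Anal. **76**, 203–217 (2000)
3. Ansari, Q.H., Schaible, S., Yao, J.C.: System of vector equilibrium problems and its applications. J. Optim. Theory Appl. **107**, 547–557 (2000)
4. Brouwer, L.E.J.: Über Abbildung von Mannigfaltigkeiten. Math. Ann. **71**, 97–115 (1912)
5. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
6. Cellina, A.: Approximation of set valued functions and fixed point theorems. Ann. Mat. Pura Appl. **82**, 17–24 (1969)
7. Deguire, P., Tan, K.K., Yuan, G.X.Z.: The study of maximal elements, fixed points for $L_S$-majorized mappings and their applications to minimax and variational inequalities in product topological spaces. Nonlinear Anal. **37**, 933–951 (1999)
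8. Deguire, P., Yuan, X.Z.: Maximal elements and coincident points for couple-majorized mappings in product topological vector spaces. Z. Anal. Anwend. **14**, 665–676 (1995)
9. Gourdel, P., Le Van, C., Pham, N.S., Tran Viet, C.: Hartman–Stampacchia theorem, Gale–Nikaidô–Debreu lemma, and Brouwer and Kakutani fixed-point theorems. arXiv:2604.05603 (2026)
10. Ha, C.W.: Minimax and fixed point theorems. Math. Ann. **248**, 73–77 (1980)
11. Hou, S.H., Yu, H., Chen, G.Y.: On system of generalized vector variational inequalities. J. Glob. Optim. **40**, 739–749 (2008)
12. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457–459 (1941)
13. Lin, Z.: Existence of solutions to the system of generalized implicit vector quasivariational inequality problems. J. Inequal. Appl. **2009**, Article ID 654370 (2009)
14. Nash, J.: Non-cooperative games. Ann. Math. **54**, 286–295 (1951)
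15. Pang, J.S.: Asymmetric variational inequality problems over product sets: applications and iterative methods. Math. Program. **31**, 206–219 (1985)
16. Park, S.: Coincidence points and maximal elements of multifunctions on convex spaces. Comment. Math. Univ. Carolin. **36**, 57–67 (1995)
17. Patriche, M.: Generalized vector quasi-equilibrium problems involving relaxed continuity of the set-valued maps. arXiv:1605.03051 (2016)
18. Toussaint, S.: On the existence of equilibria in economies with infinitely many commodities and without ordered preferences. J. Econ. Theory **33**, 98–115 (1984)
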